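# Tower-Type Degree Growth in the Elimination Algorithms Triangulate and RGA$_o$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simmons and Platzer compute algebraic invariants of polynomial dynamical systems with two pseudodivision algorithms, Triangulate and RGA$_o$, and bound the output degrees by towers of exponentials. We show that towers actually occur. On explicit inputs of degree at most 21 in $16k+5$ ranked variables, both algorithms reach a degree that is at least a tower of $k+1$ twos. This happens on a branch with an integer solution, however the remaining ties are broken, and even if pseudoremainders are made primitive. We also lower the height of the upper bound for RGA$_o$ from $n^2+n$ to $n+1$, provided one visibly inconsistent case is skipped.

## 1 Introduction

Safety proofs for continuous dynamics rest on invariant sets, and elimination offers an exact way to find them. Simmons and Platzer [10] introduced RGA$_o$, a variant of the Rosenfeld–Gröbner algorithm [2] that describes the largest algebraic invariant inside a given real variety. Its algebraic work is done by a subroutine, Triangulate, which uses only case splits and pseudodivision.

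For inputs in $n$ variables, the degree bounds in [10, Thms. 104 and 107] are towers with $n$ twos for Triangulate and $n^2+n$ twos for RGA$_o$. We ask whether these towers describe the algorithms or only their analysis. Is there an input that attains a tower on a branch that cannot be discarded?

The textbook blow-up of pseudoremainders does not settle this. Take consecutive Chebyshev polynomials in $x$, each multiplied by a variable $z$. Classical pseudodivision produces remainders with factors $z^2,z^3,z^5,z^8,\dots$. The step in [10] cancels the greatest common divisor of the two leading coefficients, and then the factor remains $z$. Furthermore, a tower requires the large polynomials left by one variable to cause a comparably long computation in the next.

We construct inputs on which this happens. Write $\exp_0(c)=c$ and $\exp_{k+1}(c)=2^{\exp_k(c)}$. With $16k+5$ variables, Triangulate outputs an equation of degree at least $\exp_k(2)$. RGA$_o$ outputs an inequation of at least that degree, even though the invariant it computes is a single point. Pruning inconsistent branches does not prevent this, and neither does removing contents. The lower bounds use our ranking and the rule of [10] for selecting divisors and dividends. They do not cover algorithms that also factor polynomials or take squarefree parts.

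**Structure of the Paper.** Section 2 recalls the algorithms. Section 3 proves the lower bound for Triangulate (Theorem 2). Section 4 transfers it to RGA$_o$ (Theorem 9) and proves an upper bound of linear height for the pruned algorithm (Theorem 10). Section 5 discusses related work and Section 6 concludes. One routine proof, marked "(Appendix)", follows the references.

## 2 Mathematical Background

### 2.1 Rankings and Pseudodivision

Polynomials have real coefficients, and the variables are linearly ordered by a *ranking*. We write $\deg$ for total degree. The *leader* of a nonconstant polynomial $q$ is its highest variable $\xi$. The *initial* $i_q$ is its leading coefficient in $\xi$, the *tail* is $q-i_q\xi^{\deg_\xi q}$, and the *separant* is $s_q=\partial q/\partial\xi$. A pair $(A,S)$ stands for the equations $A=0$ and the inequations $S\ne0$. Zero equations are dropped, and nonzero constants count as members of $S$.

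**Definition 1.** Let $p,q$ have leader $\xi$, with $l=\deg_\xi p-\deg_\xi q\ge0$. A *step* replaces the dividend $p$ by
$$r=(i_q\,p-i_p\,\xi^l q)/\gamma .$$
We consider three versions.

- *Classical:* $\gamma=1$.
- *Reduced:* $\gamma=\gcd(i_p,i_q)$. This is the version in [10].
- *Primitive:* perform a reduced step. If $r$ involves $\xi$, let $\kappa$ be its *content*, the gcd of its coefficients in $\xi$, and split into two cases. Either replace $r$ by $\kappa$, or replace $r$ by $r/\kappa$ and add $\kappa$ to $S$.

### 2.2 The Algorithms

On a pair $(A,S)$, Triangulate [10, Sect. 4.1] first finds the *target*. This is the highest variable $\xi$ that is the leader of several equations, or of one equation whose separant is not in $S$. If there is no target, the pair is a *regular system* and is output.

Otherwise the equations with leader $\xi$ are ordered lexicographically by $(\deg_\xi,\deg)$. A least one $q$ is chosen, which we call the *pivot*. The algorithm recurses on case (i) and on the alternatives in (ii) or (iii).

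- **(i)** Replace $q$ by $i_q$ and the tail of $q$.
- **(ii)** If other equations have leader $\xi$, choose a greatest one $p\neq q$. Add $i_q$ to $S$ and perform one step on $p$ with divisor $q$. Add $s_q$ either to $A$ or to $S$.
- **(iii)** If $q$ is alone, add $i_q$ to $S$. Then either add $s_q$ to $S$, or, provided $s_q\notin S$, add $s_q$ to $A$ and perform one step on $q$ with divisor $s_q$.

Ties in $(\deg_\xi,\deg)$ may be broken arbitrarily. The algorithm terminates, and the target never rises during a call [10, Sect. 4.1]. That proof compares only degrees in the target and numbers of equations, so it applies to all three versions. We call the part of a call with target $\xi$ *level $\xi$*.

The cases partition the solution set. Hence a solution $\omega$ of the input determines a unique *branch through $\omega$*, on which all equations vanish at $\omega$ and no inequation does. If $\omega$ is real, this branch survives any removal of branches without real solutions.

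RGA$_o$ takes a polynomial vector field $\mathbf F$ and equations $A$, and begins by applying Triangulate to $(A,\emptyset)$. While the ODE for the leader of some equation $q$ is still present, it deletes one such ODE, adds the Lie derivative $\mathcal L_{\mathbf F}(q)$ (up to sign) to the equations, and calls Triangulate again. A branch contains at most $n$ Lie derivatives and $n+1$ calls. Inequations are never deleted.

## 3 A Lower Bound for Triangulate

### 3.1 The Input Systems

The input consists of $k$ blocks, each ranked above the next. A block has sixteen variables
$$t>\bar t>a>b>y>w>x>\bar e>f>g>\bar g>\theta>\eta>u>e>v .$$
A subscript $+$ denotes a variable of the following block. After the last block come five final variables $t>\bar t>a>b>y$. Put
$$z=1+v,\qquad Z=z^2,\qquad U=u^2,\qquad \varepsilon=e\,y_+^8,\qquad(\delta_1,\delta_2,\delta_3)=(1,0,5),$$
and define
$$
\begin{aligned}
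h&=1+g^4w+fw^2, \qquad \bar h=1+\bar g^4wx^6+fw^2x^{12},\\
\alpha&=\varepsilon x^{12}+\sum_{j=1}^3y^jx^{12}(\theta\eta^j+fw)+y^4(Zx^{10}-Ux^7),\\
\beta&=\bar e+\sum_{j=1}^3y^jx^{\delta_j}(\theta\eta^j+fwx^6),\\
\varphi&=a_+(z-\bar t_+)-b_+(z-t_+).
\end{aligned}
$$
The thirteen *block equations* are
$$t-x^6h,\quad \bar t+\bar h,\quad a-\alpha,\quad b-\beta,\tag{1}$$
$$\bar e,\quad f,\quad g-1,\quad\bar g-1,\quad\theta-1,\quad\eta-1,\quad U-Z,\tag{2}$$
$$e-z^2v\varphi,\qquad v(z-t_+)(z-\bar t_+).\tag{3}$$

A *counter* is a polynomial $\Gamma_M=at^M-b\bar t^M$ with $M\ge2$ even. Let $A_k$ consist of all block equations together with $\Gamma_2$ in the variables of the first block.

Define the point $\omega$ by giving the variables in every block, and the final variables, the values
$$t=2,\qquad\bar t=-2,\qquad a=b=3,\qquad\bar e=f=e=v=0,$$
with all other variables equal to $1$. Every block equation and every counter vanishes at $\omega$.

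**Theorem 2** (Lower bound for Triangulate). *The set $A_k$ consists of $13k+1$ integer polynomials of degree at most $21$ in $16k+5$ variables. Run Triangulate on $(A_k,\emptyset)$ with the above ranking, any one of the versions in Definition 1, and any resolution of ties. Then the branch through $\omega$ performs at least $\exp_k(2)$ steps. Its output contains an equation and an inequation of degree at least $\exp_k(2)$.*

For the rest of this section we follow the branch through $\omega$. We say that a block *starts with $M$* if the following holds once all higher levels are finished. Apart from block equations, the only equation with leader $t$ or lower is $cy^\nu\Gamma_M$. Here $c$ is a nonzero constant and $\nu\in\{0,8\}$, with $\nu=0$ in the primitive version.

The first block starts with $2$. In Lemmas 3–8 we assume that a block starts with $M$, and show that the next starts with some $K\ge2^M$. The counter is first unfolded into many binomials in $x$. Dividing these by one another builds an exponentially large power of $z$. That power is then folded into a new counter.

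### 3.2 Unfolding a Counter

Let $C_i\in\mathbb Z[g,f]$ be the coefficient of $w^i$ in $h^M$, with $C_{-1}=0$. Define the *tags*
$$\tau_{ij}=\theta\eta^jC_i+fC_{i-1}\qquad(j=1,2,3).$$
A bar on $C_i$ or $\tau_{ij}$ means that $g$ is replaced by $\bar g$.

**Lemma 3.** *When level $x$ begins, the equations with leader $x$ or lower, other than block equations, are constant multiples of the nonzero polynomials among*
$$
\begin{aligned}
W_{ij}&=\tau_{ij}\,x^{6M+12}-\bar\tau_{ij}\,x^{6i+\delta_j},\\
E_i&=\varepsilon C_i\,x^{6M+12}-\bar e\,\bar C_i\,x^{6i},\\
D_i&=C_i\,(Zx^{6M+10}-Ux^{6M+7}),
\end{aligned}
$$
*where $i\ge0$ and $j=1,2,3$. Each of these occurs once.*

*Proof.* At levels $t,\bar t,a,b$ the pivot is always the monic linear equation from (1). To see this, we need only check the moments when the other equation also has degree one in the target. At level $t$ its total degree is then at least $11(M-1)+2>11$. At the next three levels its total degree is at least $11M+1>21$.

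The primitive version removes nothing here, because $a(x^6h)^l$ is coprime to $b\bar t$ and to $b\bar h$. Indeed, $\bar h$ is irreducible, being linear in $f$ with coprime coefficients, and it involves $\bar g$. These four levels therefore perform substitutions and leave
$$cy^\nu\big(\alpha\,x^{6M}h^M-\beta\,\bar h^M\big).$$

Its coefficients with respect to $y$ and $w$ are $c$ times the listed polynomials, and all of them vanish at $\omega$. So at levels $y$ and $w$ every initial and every separant vanishes at $\omega$. Only case (i) occurs, and it continues until all coefficients have been separated. ∎

The tags will force the order in which the binomials become divisors. They must be coprime so that gcd cancellation does not erase them.

**Lemma 4** (Appendix). *For $i>M$, the polynomials $C_i$ and $\tau_{ij}$ are divisible by $f$. For $0\le i\le M$ they are nonzero at $\omega$, with $\deg C_i=4i$ and $\deg\tau_{ij}=4i+j+1$. The same holds with bars. The polynomials $\tau_{ij},\bar\tau_{ij}$ with $1\le i\le M$ are irreducible and pairwise coprime.*

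### 3.3 Exponential Growth at Level $x$

**Lemma 5.** *Level $x$ produces an equation $\varepsilon Z^mH$, where $m\ge2^{M-1}$, $H\in\mathbb R[f,g,\bar g,\theta,\eta,U,Z]$, and $H(\omega)\ne0$.*

*Proof.* **Live and dead equations.** The equations in Lemma 3 have at most two terms in $x$ and vanish at $\omega$, where $x=1$. Such an equation is either *live*, with two coefficients that are both nonzero at $\omega$, or *dead*, with all coefficients zero at $\omega$.

A dead pivot falls under case (i). A live pivot $Nx^d-\bar Nx^{d-\Delta}$ has nonzero initial at $\omega$, and its separant there equals $\Delta N(\omega)\ne0$. We call $\Delta$ its *shift*. A step with this divisor acts by
$$Px^s-\bar Px^l\ \longmapsto\ \big(P\bar N\,x^{s-\Delta}-\bar PN\,x^l\big)/\gamma'\qquad(s>l).\tag{4}$$
Here $\gamma'$ is $1$, $\gcd(P,N)$, or the content of the numerator, according to the version. If that content vanishes at $\omega$, the equation leaves the level instead.

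So no separant becomes an equation during this level, and the two-term form persists. Descendants of dead equations with leader $x$ are dead. If the two exponents in (4) coincide, the result is dead or zero. Dead equations never serve as divisors, so they can only delay the steps performed on other equations. We ignore all of them except the descendant of $E_0$.

**The periodic configuration.** For $i=M,M-1,\dots,1$, put $s=6i+12$. We claim that there is a moment when all equations under consideration have $x$-degree at most $s$ and are of the following kinds.

- **(a)** A divisor $D=Nx^{s-2}-\bar Nx^{s-5}$, and possibly other equations with the same exponents and larger total degree.
- **(b)** *Waiting* equations $\sigma Px^s-\bar\sigma\bar Px^l$, one descending from $E_0$ and one from each $W_{i'j}$ with $i'\le i$. Here $\sigma,\bar\sigma,l$ are the two coefficients and the lower exponent of the ancestor. Up to constant factors, $P$ and $\bar P$ are common to all waiting equations.
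- **(c)** Live equations having a term of exponent $s-1$.

We also claim that $P,\bar P,N,\bar N$ are products of constants, $U$, $Z$, and tags $\tau_{i'j},\bar\tau_{i'j}$ with $i'>i$, and that $\deg P=\deg\bar P$ and $\deg N=\deg\bar N$.

There is one harmless exception. The primitive version removes $\sigma=\bar\sigma=\theta\eta^j$ from $W_{0j}$, and we then take $\sigma=\bar\sigma=1$ for that equation.

By Lemmas 3 and 4, the claim holds for $i=M$ with $D=D_0$ and $P=\bar P=1$. Suppose it holds for some $i\ge2$.

A waiting equation has total degree $\deg\sigma+\deg P+s$, and $\deg\varepsilon=9$. By Lemma 4, the three greatest waiting equations therefore descend from $W_{i3},W_{i2},W_{i1}$, in that order.

As long as waiting equations have $x$-degree $s$, the only other possible dividends are equations of kind (c) with upper exponent $s$. Reducing one of these by a shift of $3$, $4$ or $8$ leaves its term of exponent $s-1$ in place, so it does not become the pivot. Hence the next three changes of divisor are as follows.

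| Ancestor of dividend | Shift used | Exponents of new divisor | New shift |
|---|---|---|---|
| $W_{i3}$ | $3$ | $(s-3,\ s-7)$ | $4$ |
| $W_{i2}$ | $4$ | $(s-4,\ s-12)$ | $8$ |
| $W_{i1}$ | $8$ | $(s-8,\ s-11)$ | $3$ |

Each new divisor is the unique live equation of least $x$-degree. Call the third one $D'$. It now lowers exponents greater than $s-6$, by $3$ at a time, with these effects.

- Equations of kind (a) become dead or zero after one step.
- Each remaining waiting equation takes two steps and reaches $x$-degree $s-6$.
- Every other live equation besides $D'$, including the first two new divisors, has an exponent that is congruent to $2$ modulo $3$ and at least $s-7$. This exponent is lowered only when it is at least $s-4$. So the property persists unless the equation becomes dead or zero.

Thus $D'$ remains the only live equation of $x$-degree below $s-7$ until all exponents are at most $s-6$. At that moment the equations in the third item have a term of exponent exactly $s-7$.

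By Lemma 4, the factors $\sigma,\bar\sigma$ of a waiting equation are coprime to $P$, to $\bar P$, and to the coefficients of the divisors applied to it. Apart from the stated exception, they are also coprime to each other. So $\gamma'$ in (4) is the same for all waiting equations, and the new $P,\bar P$ are again common to them. Formula (4) also preserves the two degree equalities. This proves the claim for $i-1$.

**Growth.** Define the *slope* of a binomial as the exponent of $Z$ in its upper coefficient minus the exponent of $Z$ in its lower coefficient. By (4), each of the above steps on a waiting equation subtracts the slope of the divisor.

Let $\lambda_m$ be the slope of the waiting equations and $\mu_m$ the slope of $D$ after $m$ periods. Then $(\lambda_0,\mu_0)=(0,1)$. The three new divisors have slopes $\lambda_m-\mu_m$, $\mu_m$, and $\lambda_m-\mu_m$. Hence
$$\mu_{m+1}=\lambda_m-\mu_m,\qquad\lambda_{m+1}=\lambda_m-2\mu_{m+1}.$$
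It follows that $\mu_1=-1$ and $\mu_{m+1}=-2\mu_m+\mu_{m-1}$. The signs alternate and $|\mu_m|\ge2^{m-1}$. Since $M$ is even, $\mu_M\ge2^{M-1}$.

After $M-1$ periods we have $i=1$. The remaining tags have degree at most $8$, so the descendant of $E_0$ is now the greatest waiting equation. It is reduced by $D$ before any change of divisor. This gives it slope $\lambda_{M-1}-\mu_{M-1}=\mu_M$ and $x$-degree $s-3$, which is below that of every live equation.

Consequently it is chosen as pivot before any further division. Since it is dead, case (i) makes its initial an equation. That initial is $\varepsilon Z^{\mu_M}$ times a product of a nonzero constant, tags, and powers of $U$ and $Z$. ∎

**Example 6.** Let $M=2$, so $s=24$. The successive divisors have exponents $(22,19)$, $(21,17)$, $(20,12)$, $(16,13)$ and slopes $1,-1,1,-1$. The last one moves $E_0$ from $x$-degree $24$ to $15$ in three steps. Its initial is then divisible by $Z^3$.

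### 3.4 Producing the Next Counter

Level $x$ also leaves many equations that we have not tracked. A grading controls all of them.

**Lemma 7.** *When level $v$ begins, every equation with leader $v$ or lower, other than a block equation, has the form $c\,y_+^8z^Kv\varphi$ with $c\ne0$ and $K\ge2$ even. At least one has $K\ge2^M$.*

*Proof.* Let $R=\mathbb R[x,\varepsilon,\bar e,f,g,\bar g,\theta,\eta,U,Z]$. The full polynomial ring is flat over $R$, so gcds of elements of $R$ can be computed in $R$. Call an element of $R$ *admissible* if it is homogeneous in $(U,Z)$ and homogeneous of degree $0$ or $1$ in $(\varepsilon,\bar e)$.

The equations of Lemma 3 and those in (2) are admissible. Initials, tails, contents and primitive parts of admissible polynomials are admissible. At level $x$, an equation involving $\varepsilon$ or $\bar e$ is dead. So the divisors there are free of both, and steps preserve admissibility.

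At levels $\bar e,f,g,\bar g,\theta,\eta$ there is initially an equation of total degree one. Every pivot then has total degree one and a constant initial, and it survives its step. At level $\bar e$ the pivot is a constant multiple of $\bar e$. Similarly, every pivot at level $u$ has total degree two and vanishes at $\omega$, so it is a constant multiple of $U-Z$. None of these pivots has a separant vanishing at $\omega$, and all these steps preserve admissibility.

Now follow the equation $\varepsilon Z^mH$ from Lemma 5 through these levels. A step with a pivot $q$ changes $H$ only by a multiple of $q$ and a nonzero constant factor. Since $q(\omega)=0$, the condition $H(\omega)\ne0$ persists. In the primitive version, the content of the result is $\varepsilon Z^m$ times a factor of the new $H$. It vanishes at $\omega$, so it replaces the result, and it has the same form. Thus a nonzero equation divisible by $\varepsilon Z^m$ reaches level $e$.

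An admissible equation that has passed level $u$ is $cZ^{m'}$ or $c\varepsilon Z^{m'}$. The first form does not vanish at $\omega$ when $c\ne0$, so it does not occur. The second has total degree at least $9$, whereas $e-z^2v\varphi$ has total degree $5$. Hence the latter is the pivot at level $e$. One step turns $c\varepsilon Z^{m'}$ into a constant multiple of $y_+^8z^{2m'+2}v\varphi$. For the tracked equation, $m'\ge2^{M-1}$. ∎

**Lemma 8.** *Let $K$ be the largest exponent occurring in Lemma 7. Level $v$ performs at least $K$ steps. The only equation it passes to lower levels is $cy_+^\nu(a_+t_+^K-b_+\bar t_+^K)$, where $c\ne0$, and $\nu=0$ in the primitive version and $\nu=8$ otherwise.*

*Proof.* We omit the subscripts $+$. Let $q=v(z-t)(z-\bar t)$. For each exponent $L$ that occurs, we have
$$z^Lv\varphi=Q_L\,q+v(\Gamma_Lv+B_L),$$
where
$$Q_L=a\frac{z^L-t^L}{z-t}-b\frac{z^L-\bar t^L}{z-\bar t},\qquad B_L=(1-\bar t)\Gamma_L+b\bar t^L(t-\bar t).$$

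For $0\le j<L$, the coefficient of $v^j$ in $Q_L$ has the form $a\rho(t)-b\rho(\bar t)$, with $\rho$ of degree $L-1-j$. So each step with divisor $q$ lowers the $v$-degree by exactly one. On reaching $v$-degree $3$, the equation has total degree exactly $L+3$, not counting the factor $y^8$.

Until then its coefficient of $v^1$ is, again apart from $y^8$, a constant multiple of
$$\varphi_0=a(1-\bar t)-b(1-t).$$
This irreducible polynomial divides no nonzero $a\rho(t)-b\rho(\bar t)$. So the primitive version removes $y^8$ at the first step and nothing else.

Since $\deg q=3$ and $s_q(\omega)=-3$, the pivot remains $q$ until all equations have $v$-degree $3$. The next dividend has greatest total degree, so it has $L=K$. It becomes $cy^\nu v(\Gamma_Kv+B_K)$, after $K$ steps in all. No further content appears, because $\Gamma_K$ is irreducible and does not divide $B_K$.

This equation is now the pivot. Its initial vanishes at $\omega$, so case (i) passes down $cy^\nu\Gamma_K$ and leaves $cy^\nu B_Kv$. We have $B_K(\omega)=12\cdot2^K$ and $\varphi_0(\omega)=12$.

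Thus every remaining equation with leader $v$ is divisible by $v$ and has a coefficient of $v^1$ that is nonzero at $\omega$. Every later pivot has $v$-degree one, and a step either preserves these two properties or gives zero. So no further initial, separant or content vanishes at $\omega$, and nothing else is passed down. ∎

*Proof of Theorem 2.* The counts and degrees can be read from (1)–(3). By Lemmas 3, 5, 7 and 8, a block that starts with $M$ passes on a counter with exponent at least $2^M$. Starting from $M=2$, the last block performs at least $K$ steps and leaves $cy^\nu\Gamma_K$ in the final variables, with $K\ge\exp_k(2)$.

This is the only equation with its leader, and its initial and separant are nonzero at $\omega$. It is therefore output, and its separant, of degree at least $K$, is among the inequations. ∎

## 4 Bounds on RGA$_o$

### 4.1 A One-Point Invariant

The branch through $\omega$ sets many initials to zero, so one might hope that it is irrelevant to the dynamics. In fact it can contain the entire invariant.

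**Theorem 9** (Lower bound for RGA$_o$). *There is a quadratic vector field $\mathbf F$ whose largest invariant subset of $\mathbf V_{\mathbb R}(A_k)$ is $\{\omega\}$, with the following property. Under the conventions of Theorem 2, RGA$_o$ applied to $\mathbf F$ and $A_k$ outputs a system that is satisfied by the constant solution $\omega$ and has an inequation of degree at least $\exp_k(2)$.*

*Proof.* Let $v$ belong to the first block. Set $v'=\sum_\xi(\xi-\omega_\xi)^2$, summing over all variables, and give every other variable derivative zero.

Along a trajectory in $\mathbf V_{\mathbb R}(A_k)$, the last equation in (3) confines $v$ to three constant values. Hence $v'=0$, and the trajectory is the equilibrium $\omega$.

The first call to Triangulate produces the inequation from Theorem 2. All Lie derivatives vanish at $\omega$, so the branch through $\omega$ continues to an output of RGA$_o$. It retains that inequation. ∎

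### 4.2 An Upper Bound of Linear Height

The height $n^2+n$ in [10] comes from charging a tower of height $n$ to each call of Triangulate. We show that a variable needs to be charged only once.

Call the algorithm *pruned* if it omits case (i) whenever $i_q$ is a nonzero constant multiple of a member of $S$. That case has no solutions, and omitting it is one of the optimizations suggested in [10, Sect. 4.1].

**Theorem 10** (Upper bound for pruned RGA$_o$). *Suppose the vector field and the input polynomials have degree at most $d\ge1$ in $n$ variables. In each version of Definition 1, all equations and inequations produced by pruned RGA$_o$ have degree less than*
$$\exp_{n+1}\!\big(2(n+1)^2\log_2((n+2)d)\big).$$

*Proof.* Fix a branch and a variable $\xi$. After a division at level $\xi$, the divisor remains an equation, and its initial is a constant multiple of a member of $S$. By pruning, it can disappear only as a dividend.

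The next divisor with leader $\xi$ is either a least equation with that leader or the separant of the only one. Hence the pairs $(\deg_\xi,\deg)$ of these divisors are lexicographically nonincreasing along the whole branch, across all calls. Let $m_\xi$ be the $\xi$-degree of the first.

Consider one occurrence of level $\xi$, and let $D$ bound all total degrees when it begins. Throughout the level, $\xi$-degrees stay at most $D$. Divide the level into at most $m_\xi$ segments, according to the $\xi$-degree of the divisor.

If $\Delta$ bounds all total degrees at the start of a segment, then it bounds the total degree of every divisor in that segment. A step raises the total degree of the dividend by at most $\Delta$ and lowers its $\xi$-degree. So $\deg+\Delta\deg_\xi$ does not increase under a step. Nor does it increase on passing to an initial, tail, separant or factor. The segment therefore ends with degrees at most $\Delta(1+D)$, and the level ends with degrees at most
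$$D(1+D)^{m_\xi}.\tag{5}$$

Let $N$ be one more than the maximum of $d$ and all degrees seen so far. List the variables in the order in which they first lead a divisor. Let $N_j$ be the value of $N$ just before this happens for the $j$-th variable, and append the final value of $N$ to the sequence.

A Lie derivative adds at most $d$ to the degree, so $N_1\le(n+2)d$. Between the moments defining $N_j$ and $N_{j+1}$, every level containing a division has $m_\xi<N_j$. By (5), each such level replaces $N$ by at most $N^{N_j}$, and so does each Lie derivative.

A branch contains fewer than $\ell=(n+1)^2$ levels and Lie derivatives. Thus
$$N_{j+1}\le N_j^{N_j^\ell}\le2^{N_j^{\ell+1}}.$$
Since $\ell\ge4$ and $N_j\ge2$, we have $2\ell\le N_j^{\ell-1}$. Therefore $N_{j+1}^{2\ell}\le2^{N_j^{2\ell}}$. Iterating at most $n$ times bounds the final $N$ by $\exp_n\big(((n+2)d)^{2\ell}\big)$, which is the stated number. ∎

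**Corollary 11.** *Let $d\ge21$ and $n\ge21$. In each version of Definition 1, the worst-case output degree of pruned RGA$_o$ lies between $\exp_{\lfloor(n-5)/16\rfloor}(2)$ and the bound of Theorem 10. For fixed $d\ge21$, it is a tower of height $\Theta(n)$.*

*Proof.* Pruning keeps the branch through $\omega$. Apply Theorems 9 and 10, adding unused variables where needed. ∎

## 5 Related work

### 5.1 Pseudodivision and Intermediate Growth

The exponential growth of classical pseudoremainder sequences, and its control by subresultants or primitive parts, are treated by Collins [4] and Brown and Traub [3]. Those results concern two polynomials. Lemma 5 instead uses many polynomials that take turns as divisor. The growth occurs in ratios of coefficients, so no removal of contents can undo it.

Fang and Havas [6] proved a worst-case blow-up for a specific elimination strategy on integer matrices, which is similar in spirit. Using binomials as counters, and stacking blocks that each enlarge the counter, goes back to Mayr and Meyer [9]. Their blocks square an exponent, and the growth belongs to the ideal. Our blocks exponentiate it, and the growth is created by the algorithm's own case distinctions.

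### 5.2 Complexity

The closest results are the upper bounds of Simmons and Platzer [10] and the nonelementary estimate for the Wu–Ritt process discussed by Gallo and Mishra [7]. Nonelementary worst-case behavior is anticipated in [10] on the basis of such estimates. We know of no earlier family of inputs that realizes it. The bound of Golubitsky et al. [8] for Rosenfeld–Gröbner concerns differential orders rather than degrees.

The underlying algebraic problem is much easier than these runs. Reduced Gröbner bases have at most doubly exponential degree [5], and other methods compute characteristic sets and triangular representations with singly exponential degrees [1, 7, 11]. Thus, in the worst case, the output of Triangulate has far larger degree than any reduced Gröbner basis of its input.

## 6 Conclusion

The tower bounds for Triangulate and RGA$_o$ reflect actual behavior. A tower of linear height occurs for inputs of constant degree, on a branch with a real solution, with or without gcd cancellation and content removal. For pruned RGA$_o$, linear height is also an upper bound. An elementary bound therefore requires a more substantial change to the algorithm than consistency checks and primitive parts.

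Two questions remain open. The first is the leading constant in the height for the pruned algorithm, which lies between $1/16$ and $1$. The second is whether towers survive complete factorization. Our construction does not, because factoring would remove the power of $z$ in Lemma 7.

## 7 Appendix

*Proof of Lemma 4.* The multinomial theorem gives
$$C_i=\sum_l\frac{M!}{l!\,(i-2l)!\,(M-i+l)!}\,g^{4(i-2l)}f^l,$$
where the sum runs over those $l$ for which all factorial arguments are nonnegative.

If $i>M$, every term has $l>0$, so $f$ divides $C_i$ and $\tau_{ij}$. If $i\le M$, the term with $l=0$ is $\binom Mi g^{4i}$. This gives the stated degrees and the values $C_i(\omega)=\tau_{ij}(\omega)=\binom Mi$. It also shows that $f\nmid C_i$.

Comparing coefficients in $h\,\partial_w(h^M)=M(\partial_wh)h^M$ yields
$$(i+1)C_{i+1}=(M-i)g^4C_i+(2M-i+1)fC_{i-1}.$$
For $1\le i<M$, a common irreducible factor of $C_{i+1}$ and $C_i$ is not $f$, so it divides $C_{i-1}$. Since $C_0=1$, it follows that $C_i$ and $C_{i-1}$ are coprime for $1\le i\le M$.

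For these $i$, the tag $\tau_{ij}$ is linear in $\theta$ with coprime coefficients $\eta^jC_i$ and $fC_{i-1}$, so it is irreducible. The same arguments apply with bars. Distinct unbarred tags have distinct degrees, and so do distinct barred tags. Finally, an unbarred tag involves $g$ and a barred one does not. Hence all these irreducible polynomials are pairwise coprime. ∎
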